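\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\IR}{\operatorname{IR}}
\newcommand{\Base}{\operatorname{Base}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Sk}{\mathcal S_\kappa}
\newcommand{\Ak}{\mathcal A_\kappa}
\newcommand{\OS}{\Omega_{\mathrm S}}
\newcommand{\OA}{\Omega_{\mathrm A}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{The Price of the Residual Contract:\\ Depth and Rollback in Nested Refinement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The CAMPS framework of Li and Bajaj nests iterative refinement to any depth and discards every correction that increases the residual. Its convergence theorem multiplies the contraction factors of the individual calls. We determine how far this rate can be improved for trees of refinement adapters with preassigned weights and loop lengths, one linear base solver, and no Krylov nodes. We count the base calls needed to halve the residual, in the worst case over a class of preconditioned matrices $B$. Call a tree certified if, in exact arithmetic, it never rejects a correction on the class. When $B$ is symmetric with spectrum in $[1/\kappa,1]$, the best certified tree of depth $L$ needs $\Theta(\kappa/2^L+\sqrt\kappa)$ calls. When $\norm B\le1$ and the symmetric part of $B$ is at least $1/\kappa$, the best certified tree needs $\Theta(\kappa^2)$ calls at every depth, although GMRES needs $O(\kappa)$. Rollback removes both barriers. If rejections are allowed, depth one gives $O(\sqrt\kappa)$ calls on the first class, and depth two gives $O(\kappa)$ calls on the second. These orders and depths are optimal, and both trees tolerate relative errors of order $\kappa^{-3}$ in each step.
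\end{abstract}

\section{Introduction}
A nested linear solver has two goals that can conflict. Each level should be safe to call, and the whole solver should converge quickly. The simplest form of safety is that no correction makes the residual larger. Fast polynomial iterations such as Chebyshev--Richardson iteration do not have this property, since they rely on long steps whose damage is repaired by other steps~\cite{young,agz}.

Li and Bajaj~\cite{camps} build their mixed-precision framework CAMPS on this form of safety. An adapter passes its residual $r$ to a child solver, which may be another adapter. The returned correction $d$ must meet the contract
\begin{equation}\label{eq:contract}
  \norm{r-Ad}\le\norm r ,
\end{equation}
and a correction that fails is rolled back. Their recursive convergence theorem~\cite[Theorem~4]{camps} assumes that each child contracts on every right-hand side. Without rounding, its rule (R3) gives the factor $\theta^J$ to an adapter that makes $J$ calls to a child with factor $\theta$. A tree with $N$ base calls thus gets the factor $\theta_{\Base}^N$, the same as a single loop. The theorem gives no credit for nesting and none for rollback.

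This paper measures what each of them is worth. We fix a linear base solver $M$, such as a Jacobi sweep or a solve with stored approximate factors, and we let each correction be multiplied by a preassigned weight. The residuals then depend only on $B=AM$. We study two classes of real matrices of arbitrary dimension,
\[
  \Sk=\{B=B^{\mathsf T}:\ \kappa^{-1}I\preceq B\preceq I\},\qquad
  \Ak=\{B:\ \norm B\le1,\ \tfrac12(B+B^{\mathsf T})\succeq\kappa^{-1}I\}.
\]
A tree is \emph{certified} on a class if none of its corrections ever violates \eqref{eq:contract} there. A \emph{checked} tree is allowed to propose such corrections and roll them back. Table~\ref{tab:main} gives the optimal cost of both kinds of tree at every depth.

\begin{table}[h]
\centering
\caption{Base calls needed to reduce the residual by a factor $\varepsilon\le1/2$, divided by $\Lambda=\ln(1/\varepsilon)$, for $\kappa\ge6$ in exact arithmetic. The last three rows are upper and lower bounds up to absolute constants. The starred lower bound assumes $\Lambda\le e^{\sqrt\kappa}$.}
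\label{tab:main}
\begin{tabular}{@{}lcc@{}}
\toprule
 & $\Sk$ & $\Ak$\\
\midrule
Guarantee from rule (R3) of~\cite{camps} & $\kappa$ & $\kappa^2$\\
Certified trees of depth at most $L$ & $\kappa/2^L+\sqrt\kappa$ & $\kappa^2$ $(*)$\\
Checked trees of depth one & $\sqrt\kappa$ & $\kappa^2$\\
Checked trees of depth at most $L$, $L\ge2$ & $\sqrt\kappa$ & $\kappa$\\
\bottomrule
\end{tabular}
\end{table}

Within this model, our contributions are the following.
\begin{itemize}
\item A depth hierarchy. On $\Sk$, a certified tree of depth $L$ can gain a factor of order $2^L$ and no more, until it reaches the Chebyshev rate (Theorem~\ref{thm:depth}).
\item A barrier at every depth. On $\Ak$, no certified tree improves on rule (R3) by more than a constant factor when $\Lambda\le e^{\sqrt\kappa}$ (Theorem~\ref{thm:barrier}). This is the main lower bound.
\item A sorting theorem. For symmetric $B$ in exact arithmetic, rollback loses nothing if positive Richardson weights are tried in increasing order. This gives the exact Chebyshev bound with a monotone residual (Theorem~\ref{thm:sorted}).
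\item Checked trees of optimal order and minimal depth for both classes, which tolerate errors of relative size $c\kappa^{-3}$ (Theorem~\ref{thm:stable}). On $\Ak$, permission to reject is therefore worth a factor of order $\kappa$.
\end{itemize}

\section{Related Work}
Our results touch four areas. We describe what we take from each and then compare with the closest work.

\paragraph{Chebyshev steps and their order.}
Young~\cite{young} obtained the rate $\sqrt\kappa$ by using reciprocal Chebyshev roots as Richardson weights. Lebedev and Finogenov~\cite{lf} found an order of these weights that limits error growth. Agarwal, Goel, and Zhang~\cite{agz} bounded all partial products in this order and noted that the reversed order keeps every error below the initial one. Lemma~\ref{lem:order} is a version of their bounds. The identity $T_{2n}=2T_n^2-1$ also underlies the scaled Newton iteration of Pan and Schreiber~\cite{ps}. The upper bound in Theorem~\ref{thm:depth} is that recursion written as a solver tree.

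\paragraph{Monotone and safeguarded iterations.}
Raydan and Svaiter~\cite{rs} and Dai and Yuan~\cite{dy} study monotone gradient methods that are much faster than steepest descent in experiments. Fletcher~\cite{fletcher} applies reciprocal Ritz values with the shortest step first in order to encourage descent. Wu et al.~\cite{wu} use a line search to keep refinement from diverging. These methods compute their weights during the solve. Our weights are fixed beforehand, and the only feedback is the decision to accept or reject.

\paragraph{Nested relaxation.}
An adapter with a weighted inner loop and no test is the Lookahead method~\cite{lookahead}. Pushkin and Barba~\cite{pb} nest it. Pethick, Xie, and Cevher~\cite{pxc} analyze it as an averaged fixed-point iteration and relate two inner steps to an extragradient method. Our depth-two tree uses this averaging, with a schedule designed so that the inner steps pass the test. We also borrow the device of testing an operator inequality on multiplication by a complex number, which is standard for scaled relative graphs~\cite{rhy}.

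\paragraph{Krylov bounds.}
On $\Ak$, the bound of Eisenstat, Elman, and Schultz~\cite{ees} gives $O(\kappa^2\Lambda)$ iterations. Beckermann, Goreinov, and Tyrtyshnikov~\cite{bgt} improve this to $O(\kappa\Lambda)$ for GMRES. Derezi\'nski, Epperly, and Meyer~\cite{dem} prove lower bounds for general matrix-vector algorithms. A bound that covers GMRES cannot exceed order $\kappa\Lambda$ on $\Ak$, so Theorem~\ref{thm:barrier} has to use the structure of the tree. G\"uttel and Nyman~\cite{gn} give a sharp bound for flexible GMRES with an inner residual tolerance. It concerns the Krylov nodes of CAMPS, which we exclude.

\paragraph{The closest prior art.}
The model and the question come from~\cite{camps}, and the closest rate result is in~\cite{agz}. That result compares each iterate with the initial one, while \eqref{eq:contract} compares it with the previous one. We know of no earlier lower bound for arbitrarily nested iterations under this contract, and of no earlier proof that preassigned weights with rollback attain the Krylov rates.

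\section{Grammar}\label{sec:grammar}
Throughout, $\kappa\ge6$, $\mu=1/\kappa$, $0<\varepsilon\le1/2$, and $\Lambda=\ln(1/\varepsilon)$. Vector norms are Euclidean, $T_n$ is the Chebyshev polynomial of degree $n$, and implied constants are absolute. Arithmetic is exact except in Section~\ref{sec:rounding}. Solver trees are generated by
\[
  S::=\Base\ \mid\ \IR[(\alpha_1,S_1),\dots,(\alpha_J,S_J)],\qquad \alpha_j\in\mathbb R .
\]
The node $\Base$ maps $g$ to $Mg$. The second production is an adapter, and each pair in its list is an \emph{attempt}. The root is always an adapter. The \emph{depth} is the largest number of adapters on a path from the root to a leaf. The \emph{size} $N$ is the number of leaves, which is the number of base calls. Our lower bounds charge nothing for other work. The trees we construct make at most $2N$ attempts, so they also need only $O(N)$ products with $A$.

\section{Adapter}
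This section states the algorithm, translates the contract into a condition on polynomials, and then gives the lower bounds and the constructions.

\subsection{Adapter algorithm}
\begin{center}\begin{minipage}{0.95\linewidth}\hrule\vspace{4pt}
\textbf{Algorithm 1.} $\IR[(\alpha_1,S_1),\dots,(\alpha_J,S_J)]$ on input $g$
\begin{enumerate}[itemsep=1pt,topsep=3pt]
\item Set $y=0$ and $r=g$.
\item For $j=1,\dots,J$, compute $d=\alpha_jS_j(r)$ and the trial residual $r'=r-Ad$. If $\norm{r'}\le\norm r$, set $y\leftarrow y+d$ and $r\leftarrow r'$. Otherwise reject the attempt and keep $y$ and $r$.
\item Return $y$.
\end{enumerate}\hrule\end{minipage}\end{center}
The zero start, the test, and the rollback are those of~\cite[Algorithm~1]{camps}. That algorithm uses a unit weight or a line search, has local stopping rules, and stops or changes child after a rejection. Ours follows a preassigned list. For a class $\mathcal C$, let $\theta(S,\mathcal C)$ be the supremum of $\norm{g-AS(g)}/\norm g$ over $B\in\mathcal C$ and $g\ne0$.

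Three simple limits hold for all trees. They remain true if the weights are chosen during the solve.

\begin{proposition}[Baselines]\label{prop:base}
Every tree $S$ of size $N$ satisfies
\[
  \theta(S,\Sk)\ge1\Big/T_N\Bigl(\frac{\kappa+1}{\kappa-1}\Bigr),\qquad
  \theta(S,\Ak)\ge\Bigl(\frac{\kappa-1}{\kappa+1}\Bigr)^N .
\]
If $S$ has depth one, then $\theta(S,\Ak)\ge(1-\mu^2)^{N/2}$.
\end{proposition}

Reaching the factor $\varepsilon$ thus takes $\Omega(\sqrt\kappa\Lambda)$, $\Omega(\kappa\Lambda)$, and $\Omega(\kappa^2\Lambda)$ calls in the three cases. These bounds are classical in substance, and Appendix~\ref{app:basic} derives them.

\subsection{The contract as a polynomial inequality}
\begin{definition}[Certified tree]
A tree is \emph{certified} on $\mathcal C$ if no adapter in it rejects an attempt, for any $B\in\mathcal C$ and any input to the root.
\end{definition}

Give each node a real polynomial $Q$ by
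\[
  Q_{\Base}(z)=z,\qquad Q=1-P,\quad P=\prod_{j=1}^J(1-\alpha_jQ_j)\quad\text{for an adapter}.
\]
If nothing is rejected, then $AS(g)=Q(B)g$, and the final residual is $P(B)g$. Let $\OS=[\mu,1]$ and $\OA=\{z:\re z\ge\mu,\ |z|\le1\}$, and write $\norm F_X=\max_X|F|$.

\begin{lemma}[Contract]\label{lem:contract}
Let $(\mathcal C,X)$ be $(\Sk,\OS)$ or $(\Ak,\OA)$. If $S$ is certified on $\mathcal C$, then $\norm{1-\alpha_jQ_j}_X\le1$ for every attempt of every adapter, and the root satisfies $\norm P_X\le\theta(S,\mathcal C)$. On $\Sk$, the inequalities for the attempts also imply that $S$ is certified.
\end{lemma}

The proof is in Appendix~\ref{app:basic}.

\subsection{A depth hierarchy for symmetric systems}
\begin{theorem}[Depth hierarchy]\label{thm:depth}
If $S$ is certified on $\Sk$ and has size $N$ and depth at most $L$, then
\[
  \theta(S,\Sk)\ge\exp\bigl(-6\cdot2^LN/\kappa\bigr).
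\]
For every $L\ge1$, the least size of such a tree with $\theta(S,\Sk)\le\varepsilon$ is $\Theta\bigl((\kappa/2^L+\sqrt\kappa)\Lambda\bigr)$.
\end{theorem}

A certified tree thus reaches the Chebyshev order at depth $\frac12\log_2\kappa+O(1)$ and not before. The proof, in Appendix~\ref{app:depth}, measures how large $Q$ is near the origin compared with its size on the spectrum. One level of nesting can at most double the sum of these measures.

\subsection{A barrier at every depth for nonsymmetric systems}
\begin{theorem}[Depth does not help]\label{thm:barrier}
There is an absolute constant $c>0$ such that every tree $S$ that is certified on $\Ak$ and has $\theta(S,\Ak)\le\varepsilon$ has size
\[
  N\ge c\,\kappa^2\Lambda^{1/p},\qquad p=1+9/\sqrt\kappa ,
\]
whatever its depth. If $\Lambda\le e^{\sqrt\kappa}$, this gives $N=\Omega(\kappa^2\Lambda)$. A certified tree of depth one and size $\lceil2\kappa^2\Lambda\rceil$ attains the factor $\varepsilon$.
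\end{theorem}

The lower bound uses only normal $2\times2$ matrices. The idea is that the contract at a corner of $\OA$ forces every subtree with at most $\kappa/32$ leaves to act almost like one short Richardson step. The root polynomial then grows on the unit disk as if its degree were about $N/\kappa$, and a degree of order $\kappa\Lambda$ is needed. The main difficulty is that two large subtrees could nearly cancel, after which a parent could amplify what is left. Appendix~\ref{app:barrier} bounds this cancellation.

\subsection{Rollback in exact arithmetic}
At depth one, a weight above $2$ cannot be certified on $\Sk$. About half of the Chebyshev weights are that large when $\kappa$ is large, and rejecting any of them changes the polynomial. The next theorem shows that this does no harm in one particular order.

\begin{theorem}[Sorted weights]\label{thm:sorted}
Let $B$ be symmetric and let $0<h_1\le\dots\le h_N$. The tree $S=\IR[(h_1,\Base),\dots,(h_N,\Base)]$ satisfies
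\[
  \norm{g-AS(g)}=\min_{0\le k\le N}\Bigl\lVert\prod_{i\le k}(I-h_iB)\,g\Bigr\rVert .
\]
If the $h_i$ are the reciprocal Chebyshev roots for $[\mu,1]$, then $\theta(S,\Sk)=1/T_N\bigl(\frac{\kappa+1}{\kappa-1}\bigr)$, which is the minimum over all trees of size $N$.
\end{theorem}

The proof is in Appendix~\ref{app:sorted}. This order puts all long steps last, which amplifies rounding errors severely~\cite{lf,agz}. Mixed precision calls for a different construction.

\subsection{Rollback with rounding errors}\label{sec:rounding}
\paragraph{Error model.}
In the next two trees, the root repeats one fixed list of attempts, called an \emph{epoch}. Let $R$ be the norm of the root's residual at the start of the current epoch. In exact arithmetic, residuals arise in three ways:
\begin{equation}\label{eq:updates}
  r'=r-\alpha Br,\qquad r_{\mathrm{in}}=r,\qquad r'=(1-\alpha)r+\alpha r_{\mathrm{out}} .
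\end{equation}
The first is an attempt with a base child. The other two describe an attempt whose child adapter starts at $r_{\mathrm{in}}$ and ends at $r_{\mathrm{out}}$. A run has \emph{error level $\delta$} if the exact residuals of its stored iterates obey the following rules.
\begin{enumerate}[label=(E\arabic*),leftmargin=3em,itemsep=1pt]
\item Each equation in \eqref{eq:updates} holds up to an arbitrary vector of norm at most $\delta(1+|\alpha|)R$.
\item The test accepts if $\norm{r'}\le\norm r-\delta R$ and rejects if $\norm{r'}>\norm r+\delta R$. In between it may do either.
\end{enumerate}
The model leaves room for an inexact base solver, for casts, and for rounding in the parent. It applies as long as $\delta R$ stays above the parent's rounding floor.

\begin{theorem}[Optimal checked trees]\label{thm:stable}
There is an absolute constant $c>0$ and there are trees, depending only on $\kappa$ and $\varepsilon$, that reduce the residual by the factor $\varepsilon$ in every run of error level $\delta\le c\kappa^{-3}$:
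\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
\item on $\Sk$, a tree of depth one and size $O(\sqrt\kappa\Lambda)$;
\item on $\Ak$, a tree of depth two and size $O(\kappa\Lambda)$.
\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:base}, neither size can be improved in order, and depth one is not enough in (b). Both epochs start with short steps, which remove the parts of the residual on which $B$ is large. Longer steps then pass the test unless the rest of the residual has become small as well. A rejection can therefore occur only when the epoch is already sure to make progress. Appendix~\ref{app:stable} gives the schedules and the proof.

\paragraph{Scope of these results.}
Theorems~\ref{thm:depth} and~\ref{thm:barrier} concern preassigned weights and loop lengths, with the contract required on a whole class. They do not cover line searches, inner stopping tolerances, Krylov nodes, or trees tuned to the eigenvalues of one matrix. Theorem~\ref{thm:barrier} is not shown to be tight for tolerances below $\exp(-e^{\sqrt\kappa})$. The constants in Theorems~\ref{thm:barrier} and~\ref{thm:stable} are far from optimized. We report no experiments and make no claim about running time against Krylov solvers.

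\section{Conclusion \& Future Extensions}
For the trees studied here, the cost of the residual contract depends on when it is enforced. If it must hold in advance for every input, symmetric systems need logarithmic depth to reach the Krylov order, and on $\Ak$ no depth reaches it. If it is enforced by rollback, depths one and two suffice. An analysis that aims to improve the order of rule (R3) on $\Ak$ for these trees must therefore admit children that sometimes fail.

\paragraph{Open questions.}
We do not know the largest error level that Theorem~\ref{thm:stable} could allow. It is also open how fast nested adapters converge when every weight comes from the line search of~\cite{camps}.

\appendix
\section{Supplementary Details}
\subsection{Proofs for the baselines and the contract}\label{app:basic}
We identify $z\in\OA$ with multiplication by $z$ on $\mathbb C=\mathbb R^2$. This is a real normal matrix in $\Ak$, and it lies in $\Sk$ when $z\in\OS$. Let $z_*=\mu+i\sqrt{1-\mu^2}$.

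\begin{proof}[Proof of Proposition~\ref{prop:base}]
After $N$ base calls, the residual lies in $g+\operatorname{span}\{Bg,\dots,B^Ng\}$. For each $N$, some $B\in\Sk$ and $g\ne0$ make the least norm in this set equal to $\norm g/T_N(\frac{\kappa+1}{\kappa-1})$~\cite[Section~3.1]{greenbaum}. This is the first bound.

For the second, take basis vectors $e_{-m},\dots,e_N$ and the shift $Ze_j=e_{j+1}$, $Ze_N=0$. Then $B=\frac{1+\mu}2I-\frac{1-\mu}2Z$ is in $\Ak$. Put $\rho=\frac{1-\mu}{1+\mu}$, $g=\sum_{j\le0}\rho^{-j}e_j$, and $\ell=\sum_{j\le N}\rho^{-j}e_j$. We have $\ell^{\mathsf T}Be_j=0$ for $j<N$, so $\ell^{\mathsf T}B^kg=0$ for $1\le k\le N$. The final residual $r$ thus satisfies $\ell^{\mathsf T}r=\norm g^2$. Hence $\norm r/\norm g\ge\norm g/\norm\ell$, which tends to $\rho^N$ as $m\to\infty$.

For the third, take $B=z_*$ and use $|1-\alpha z_*|^2=1-2\alpha\mu+\alpha^2\ge1-\mu^2$.
\end{proof}

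\begin{proof}[Proof of Lemma~\ref{lem:contract}]
Run the tree with $B=z\in X$ and $g=1$. The residual before a given attempt is $V(z)$ for a polynomial $V$ with $V(0)=1$. Acceptance gives $|1-\alpha_jQ_j(z)|\le1$ off the finitely many zeros of $V$, and hence on $X$ by continuity. The final residual is $P(z)$. The converse on $\Sk$ follows from the spectral theorem by induction on depth.
\end{proof}

In the two lower bounds we first delete every attempt with $\alpha_jQ_j\equiv0$. This does not change $P$ or increase the size or depth. If nothing remains, then $\theta=1$ and there is nothing to prove. Otherwise every remaining $Q$ is nonzero, and $Q(0)=0$. Let $D_\varrho=\{|z|\le\varrho\}$.

\begin{lemma}[Two constants]\label{lem:two}
Let $F$ be a polynomial.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
\item If $0<y<\varrho$, then $|F(0)|\le\norm F_{[y,\varrho]}^{1-w}\norm F_{D_\varrho}^{w}$ with $w=\frac4\pi\arctan\sqrt{y/\varrho}$.
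\item $|F(0)|\le\norm F_{\OA}^{1-w}\norm F_{D_1}^{w}$ with $w=\frac4\pi\arctan2\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
In any of the domains below, $\ln|F(0)|$ is at most the average of $\ln|F|$ against harmonic measure at $0$~\cite[Section~4.3]{ransford}. In the upper half of the unit disk, the arc has harmonic measure $\frac2\pi\arg\frac{1+\zeta}{1-\zeta}$ at $\zeta$. This equals $\frac4\pi\arctan t$ at $\zeta=it$. For (a), the map $\zeta=\sqrt{\varrho(z-y)/(\varrho^2-yz)}$ sends the disk slit along $[y,\varrho]$ to this half-disk, the slit to the diameter, and $0$ to $i\sqrt{y/\varrho}$. For (b), use the half-disk $\{\re z<\mu,\ |z-\mu|<1/2\}$. It lies in $D_1$, and its diameter lies in $\OA$.
\end{proof}

\subsection{Proof of the depth hierarchy}\label{app:depth}
\begin{proof}[Proof of Theorem~\ref{thm:depth}]
\emph{Lower bound.} Let $D=D_{6\mu}$ and $X=\OS$. Since $6\mu\le1$ and $1/\sqrt6<\tan(\pi/8)$, Lemma~\ref{lem:two}(a) with $y=\mu$ has $w<1/2$ and gives
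\begin{equation}\label{eq:half}
  |F(0)|^2\le\norm F_X\norm F_D .
\end{equation}
Define $\gamma(Q)=\ln(1+2\norm Q_D/\norm Q_X)$. This quantity does not change when $Q$ is scaled, and $\gamma(z)\le12\mu$.

Consider an adapter. Put $U_j=\alpha_jQ_j$ and $\Gamma=\sum_j\gamma(Q_j)$. By Lemma~\ref{lem:contract}, $0\le U_j\le2$ on $X$. Let $a=\norm{U_i}_X$ be the largest of the numbers $\norm{U_j}_X$. Then $\norm{U_j}_D\le\frac a2(e^{\gamma(Q_j)}-1)$. Expanding the product and using $a/2\le1$ gives
\begin{equation}\label{eq:growth}
  \norm Q_D\le\prod_j(1+\norm{U_j}_D)-1\le\frac a2(e^\Gamma-1),\qquad \norm P_D\le e^\Gamma .
\end{equation}
On $X$ we also have $Q\ge1-|P|\ge1-|1-U_i|$. We claim that $\gamma(Q)\le2\Gamma$.

Suppose first that $U_i\le1$ somewhere on $X$. Then $U_i$ takes the value $\min\{1,a\}$ on $X$, so $\norm Q_X\ge\min\{1,a\}\ge a/2$. Thus $e^{\gamma(Q)}\le2e^\Gamma-1\le e^{2\Gamma}$.

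Otherwise $U_i>1$ on $X$, and $F=2-U_i$ satisfies $0\le F\le Q$ there. Since $F(0)=2$ and $\norm F_D\le e^\Gamma+1$, inequality \eqref{eq:half} gives $\norm Q_X\ge4/(e^\Gamma+1)$. Thus $e^{\gamma(Q)}\le1+(e^{2\Gamma}-1)/2\le e^{2\Gamma}$. This proves the claim.

By induction, a node of depth $l$ with $n$ leaves has $\gamma(Q)\le12\mu2^ln$. At the root, $\Gamma\le6\mu2^LN$. Now \eqref{eq:half} and \eqref{eq:growth} give $1=P(0)^2\le\norm P_Xe^\Gamma$, which is the stated inequality. With Proposition~\ref{prop:base}, it yields $N=\Omega((\kappa/2^L+\sqrt\kappa)\Lambda)$.

\emph{Upper bound.} Let $x(z)=(1+\mu-2z)/(1-\mu)$, $\tau_l=T_{2^l}(x(0))$, and $P_l=T_{2^l}(x)/\tau_l$. Define
\[
  S_0=\Base,\quad\beta_0=\frac2{1+\mu},\qquad
  S_{l+1}=\IR[(\beta_l,S_l),(\beta_l,S_l)],\quad\beta_{l+1}=\frac{2\tau_l^2}{2\tau_l^2-1}.
\]
We have $1-\beta_0z=P_0$, and $T_{2n}=2T_n^2-1$ gives $1-\beta_{l+1}(1-P_l^2)=P_{l+1}$. So the attempt $(\beta_l,S_l)$ multiplies the residual by $P_l$, and $\norm{P_l}_X=1/\tau_l<1$. A root with $J$ copies of this attempt is certified and has depth $l+1$, size $J2^l$, and factor $\tau_l^{-J}$.

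Take $l=\min\{L-1,\lfloor\log_2\sqrt\kappa\rfloor\}$. Since $T_n(x)\ge1+n^2(x-1)$ for $x\ge1$, we have $\tau_l\ge1+2\cdot4^l\mu$. Since $4^l\mu\le1$, this gives $\ln\tau_l\ge4^l\mu$. Hence $J=\lceil\kappa4^{-l}\Lambda\rceil$ suffices, and the size is $O(\kappa2^{-l}\Lambda)$.
\end{proof}

\subsection{Proof of the barrier at every depth}\label{app:barrier}
Assume $\kappa\ge32$ until the last paragraph. In this subsection $\norm U$ means $\norm U_{D_1}$. Build real polynomials by three rules: $\alpha z$ has size one, a scaling $\alpha U$ has the size of $U$, and a \emph{merge} $U_1+U_2-U_1U_2$ has the sum of the two sizes. Call a polynomial \emph{admissible} if it and all polynomials used to build it are nonzero and satisfy $|1-U|\le1$ on $\OA$. An adapter merges its attempts one at a time. By Lemma~\ref{lem:contract}, the root polynomial $Q$ of a certified tree is admissible of size at most $N$.

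Let $\xi=(1+\mu)/2$, an interior point of $\OA$. The maximum principle gives $0<U(\xi)<2$ for admissible $U$. In particular, all scalars $\alpha$ are positive. Define the scale-invariant quantities
\[
  G(U)=\norm U/U(\xi)\ge1,\qquad\gamma(U)=1+\ln G(U)\ge1 .
\]
Call a size $n$ \emph{small} if $n\le\kappa/32$, and \emph{large} otherwise.

\begin{lemma}[Small trees are nearly linear]\label{lem:small}
If $U$ is admissible of small size $n$, then $\norm U\le6\mu n$ and $G(U)\le5$.
\end{lemma}
\begin{proof}
Let $\psi=n\arcsin\mu\le\pi\mu n/2<\pi/2$ and $v=e^{i\psi}(1-U(z_*))$, so that $|v|\le1$. We first show by induction that
\begin{equation}\label{eq:angle}
  \re\bigl(e^{i\psi}U(z_*)\bigr)\le0,\qquad\text{or equivalently}\qquad\re v\ge\cos\psi .
\end{equation}
This holds for $\alpha z$, because $e^{i\arcsin\mu}z_*=i$. Positive scaling preserves it. In a merge, $\psi=\psi_1+\psi_2$ and $v=v_1v_2$. From $\re v_j\ge\cos\psi_j>0$ and $|v_j|\le1$ we get $|\operatorname{Im}v_j|\le\sin\psi_j$. Hence $\re v\ge\cos\psi_1\cos\psi_2-\sin\psi_1\sin\psi_2=\cos\psi$.

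By \eqref{eq:angle}, $|v-\cos\psi|^2\le1-\cos^2\psi$. Therefore
\begin{equation}\label{eq:corner}
  |U(z_*)|=|e^{i\psi}-v|\le2\sin\psi\le\pi\mu n .
\end{equation}
Next let $s=U'(0)$. It is positive, since it adds under merges. We show by induction that
\begin{equation}\label{eq:linear}
  \norm{U-sz}\le8\mu n\,s\le s/4 .
\end{equation}
Whenever \eqref{eq:linear} holds, it gives $|U(z_*)|\ge3s/4$ and $U(\xi)\ge s/4$. With \eqref{eq:corner} it then gives
\[
  \norm U\le\tfrac54s\le\tfrac{5\pi}3\mu n\le6\mu n,\qquad G(U)\le5 .
\]
Inequality \eqref{eq:linear} is clear for $\alpha z$ and is preserved by scaling. In a merge with $n_1\ge n_2$,
\[
  \norm{U-sz}\le8\mu n_1(s_1+s_2)+\norm{U_1}\norm{U_2}
  \le8\mu n_1s+\tfrac54s_1\cdot6\mu n_2\le8\mu ns .\qedhere
\]
\end{proof}

A merge cancels at $\xi$ when both factors $1-U_j(\xi)$ are close to $-1$. The next lemma limits how close they can be.

\begin{lemma}[Limited cancellation]\label{lem:cancel}
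If $U$ is admissible and $\gamma=\gamma(U)$, then
\[
  2-U(\xi)\ge\frac1{16\gamma^2}\exp\bigl(-1-6\sqrt\mu\,\gamma\bigr).
\]
\end{lemma}
\begin{proof}
Let $F=1-U/2$. Then $F(0)=1$ and $\norm F\le1+G(U)\le e^\gamma$. Also $\re F\ge0$ on $\OA$, which contains the disk with diameter $[\mu,1]$ and center $\xi$. Harnack's inequality in this disk gives
\[
  0\le F(x)\le F(\xi)\,\frac{1-x}{x-\mu}\qquad(\mu<x\le\xi).
\]
Put $y=\max\{2\mu,1/(16\gamma^2)\}\le1/16$. Then $\norm F_{[y,1/2]}\le2F(\xi)/y$. Apply Lemma~\ref{lem:two}(a) with $\varrho=1/2$, where $w\le2\sqrt y\le1/2$. It gives
\[
  2F(\xi)/y\ge e^{-\gamma w/(1-w)}\ge e^{-4\gamma\sqrt y}.
\]
The result follows from $y\ge1/(16\gamma^2)$ and $4\gamma\sqrt y\le1+6\sqrt\mu\,\gamma$.
\end{proof}

\begin{lemma}[Growth of large trees]\label{lem:large}
If $U$ is admissible of large size $n$, then $\gamma(U)\le C_0(32\mu n)^p$, where $C_0=4e^{18}$ and $p=1+9\sqrt\mu$.
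\end{lemma}
\begin{proof}
Write $m=32\mu n$ and $W(m)=C_0m^{9\sqrt\mu}e^{-18/\sqrt m}$. On $m\ge1$, the function $W$ is increasing and at least $4$. Since $9\ln2>6$ and $18(1-1/\sqrt2)>5$,
\begin{equation}\label{eq:W}
  W(2m)\ge W(m)\bigl(1+6\sqrt\mu+5/\sqrt m\bigr).
\end{equation}
We prove $\gamma(U)\le mW(m)$ by induction. Size one is small and scaling does not change $\gamma$, so let $U$ be a merge with $n_1\ge n_2$. Write $q_j=U_j(\xi)$, $G_j=G(U_j)$, $\gamma_j=\gamma(U_j)$, and $m_j=32\mu n_j$. Then
\begin{equation}\label{eq:merge}
  U(\xi)=q_1+q_2-q_1q_2,\qquad\norm U\le q_1G_1+q_2G_2+q_1q_2G_1G_2 .
\end{equation}

\emph{Case 1: $n_2$ is small.} Put $b=q_2G_2=\norm{U_2}$. By Lemma~\ref{lem:small}, $q_2\le b\le6\mu n_2\le3/16$ and $G_2\le5$. From \eqref{eq:merge},
\[
  G(U)\le\max\{G_1,5\}\,\frac{1+b}{1-b}\le\max\{G_1,5\}\,e^{3b}.
\]
Hence $\gamma(U)\le\max\{\gamma_1,3\}+m_2$. If $n_1$ is small, this is at most $4\le mW(m)$. If $n_1$ is large, it is at most $m_1W(m_1)+m_2\le mW(m)$.

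\emph{Case 2: both sizes are large.} We have $2U(\xi)=q_1(2-q_2)+q_2(2-q_1)\ge q_1(2-q_2)$. We also have $U(\xi)\ge1-|1-q_2|\ge q_2(2-q_2)/2$. With $q=\max\{q_1,q_2\}$, this gives $U(\xi)\ge q(2-q_2)/2$, while \eqref{eq:merge} gives $\norm U\le4qG_1G_2$. So $G(U)\le8G_1G_2/(2-q_2)$. Lemma~\ref{lem:cancel} for $U_2$ now yields
\[
  \gamma(U)\le\gamma_1+\gamma_2+6\sqrt\mu\,\gamma_2+\ln128+2\ln\gamma_2
  \le\gamma_1+\gamma_2+6\sqrt\mu\,\gamma_2+5\sqrt{\gamma_2},
\]
where we used $2\ln\gamma_2\le4(\sqrt{\gamma_2}-1)$. By the induction hypothesis, \eqref{eq:W}, and $2m_2\le m$,
\[
  \gamma(U)\le m_1W(m_1)+m_2W(m_2)\bigl(1+6\sqrt\mu+5/\sqrt{m_2}\bigr)\le mW(m).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
At the root, $P(0)=1$ and $\norm P_{\OA}\le\varepsilon$. In Lemma~\ref{lem:two}(b) we have $w\le3\mu\le1/2$, so
\[
  \Lambda\le6\mu\ln\norm P .
\]
If $Q$ had small size, Lemma~\ref{lem:small} would give $\ln\norm P\le1$ and $\Lambda\le6/32<\ln2$, which is false. So its size is large. Since $\norm P\le1+2G(Q)\le e^{2\gamma(Q)}$, Lemma~\ref{lem:large} gives $\Lambda\le12C_0\mu(32\mu N)^p$. That is,
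\[
  N\ge\frac\kappa{32}\Bigl(\frac{\kappa\Lambda}{12C_0}\Bigr)^{1/p}.
\]
Now $1/p\ge1-9/\sqrt\kappa$, and $\kappa^{-9/\sqrt\kappa}$ is bounded below by a positive constant. This proves $N\ge c\kappa^2\Lambda^{1/p}$. If $\Lambda\le e^{\sqrt\kappa}$, then $\Lambda^{1/p}\ge e^{-9}\Lambda$.

For $6\le\kappa<32$, Proposition~\ref{prop:base} gives $N\ge\Lambda\ge\frac12\Lambda^{1/p}$, which suffices after decreasing $c$. For the upper bound, $\norm{r-\mu Br}^2\le(1-\mu^2)\norm r^2$ on $\Ak$. So $\lceil2\kappa^2\Lambda\rceil$ attempts $(\mu,\Base)$ form a certified tree with factor at most $\varepsilon$.
\end{proof}

\subsection{Proof of the sorting theorem}\label{app:sorted}
\begin{proof}[Proof of Theorem~\ref{thm:sorted}]
Let $r_k=\prod_{i\le k}(I-h_iB)g$. If nothing is rejected, the norms $\norm{r_k}$ are nonincreasing and the identity holds. Otherwise let attempt $k+1$ be the first one rejected. Put $h=h_{k+1}$ and $w(\lambda)=\lambda(h\lambda-2)$. Since $(1-h\lambda)^2=1+hw(\lambda)$, rejection means that $r_k^{\mathsf T}w(B)r_k>0$.

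For $i>k$ we have $h_i\ge h$, so $(1-h_i\lambda)^2\ge1+h_iw(\lambda)$. For fixed real $\lambda$, the numbers $h_iw(\lambda)$ all have the same sign. For any nonempty $E\subset\{k+1,\dots,N\}$, the Weierstrass product inequality therefore gives
\[
  \prod_{i\in E}(1-h_i\lambda)^2\ge\prod_{i\in E}\max\{0,1+h_iw(\lambda)\}\ge1+w(\lambda)\sum_{i\in E}h_i .
\]
By the spectral theorem, $\norm{\prod_{i\in E}(I-h_iB)r_k}>\norm{r_k}$. Singletons $E$ show that all later attempts are rejected, so the adapter ends at $r_k$. The sets $E=\{k+1,\dots,m\}$ show that $\norm{r_m}>\norm{r_k}$ for all $m>k$. This proves the identity. For Chebyshev weights, $\norm{r_N}\le\norm g/T_N(\frac{\kappa+1}{\kappa-1})$, and Proposition~\ref{prop:base} gives equality in the worst case.
\end{proof}

\subsection{Proofs for rollback with rounding errors}\label{app:stable}
Scale an epoch so that $R=1$. Its \emph{reference run} starts from the same residual, makes no errors, and accepts every attempt. Let $K$ be the least integer with $4^K\ge\kappa$.

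\begin{lemma}[One epoch]\label{lem:epoch}
Consider an epoch with $n$ attempts in total, either of depth one, or of depth two with all root weights equal to $1/2$. Assume the following.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=1pt]
\item Some trial residual of the reference run has norm below $1/2$. Up to and including the first such trial, every trial lowers the residual norm of its adapter by at least $\Delta>0$.
\item As long as all earlier trials were accepted, each residual of the actual run is within $\eta$ of its reference value.
\end{enumerate}
If $2\eta+\delta\le\Delta$, then the root ends the epoch with residual norm at most $3/4+\eta+(2n+3)\delta$.
\end{lemma}
\begin{proof}
By (E2) and induction, the actual run accepts every trial up to and including the one in (i). The residual of that adapter then has norm at most $1/2+\eta$. By (E2), an adapter's residual norm grows by at most $\delta$ per attempt. If that adapter is the root, we are done. Otherwise the root's residual has norm at most $1+\eta$, and by (E1) its next trial has norm at most $3/4+\eta+(n+2)\delta$. Whether or not this trial is accepted, the root's residual norm is then at most $\delta$ above that value. It grows by at most $n\delta$ afterwards.
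\end{proof}

The next lemma describes the reversed Lebedev--Finogenov order~\cite{lf,agz}. We include a proof because we need the bounds on all of $[0,1]$.

\begin{lemma}[Ordering]\label{lem:order}
Let $0<a<1$, let $n$ be a power of two, and let $C=\prod_i(1-h_i\lambda)$ be the Chebyshev polynomial of degree $n$ for $[a,1]$. Its factors can be ordered so that, on $[0,1]$, every initial product has modulus at most $1$ and every product of consecutive factors has modulus at most $2n^2$.
\end{lemma}
\begin{proof}
Let $x(\lambda)=(1+a-2\lambda)/(1-a)$. For $0<\phi<\pi$, put $Y_{d,\phi}=(T_d(x)-\cos\phi)/(T_d(x(0))-\cos\phi)$. On $[0,1]$ we have $-1\le T_d(x)\le T_d(x(0))$, so $|Y_{d,\phi}|\le\max\{1,\cot^2(\phi/2)\}$. Split $C=Y_{n,\pi/2}$ recursively by
\[
  Y_{2d,\phi}=Y_{d,\pi-\phi/2}\,Y_{d,\phi/2},
\]
and list the left factor first. The polynomial $C$ and all left factors have modulus at most $1$. A proper initial product of any $Y_{d,\phi}$ is a product of left factors. This proves the first claim.

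Every final product of $Y_{d,\phi}$, including the whole, has modulus at most $V(d,\phi)=d^2/\sin^2(\phi/2)$. This is clear for $d=1$. A final product of $Y_{2d,\phi}$ either lies in the right factor, or is a final product of the left factor times the whole right factor. By induction, the two bounds are $d^2/\sin^2(\phi/4)$ and $d^2\cot^2(\phi/4)/\cos^2(\phi/4)$. They are equal and at most $V(2d,\phi)$. The same comparison shows that $V$ does not increase from a polynomial to either of its factors, so $V\le2n^2$ throughout.

Given a run of consecutive factors, take the smallest $Y$ in the splitting that contains it. The run is a final product of $Y$, or a final product of its left factor times a proper initial product of its right factor. This proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}(a)]
\emph{The schedule.} Let $C_0=1-\lambda$. For $k\ge1$, let $C_k$ be the polynomial of Lemma~\ref{lem:order} with $n=2^k$ and $a=4^{-k}$. The weights of $C_k$ lie in $[1,4^k]$. An epoch has stages $k=0,\dots,K-1$, and stage $k$ runs through the ordered weights of $C_k$ exactly $8(K-k+1)$ times. Its size is $\sum_k8(K-k+1)2^k=O(\sqrt\kappa)$.

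\emph{The reference run.} For $k\ge1$, the inequality $T_n(x)\ge1+n^2(x-1)$ gives $|C_k|\le1/3$ on $[4^{-k},1]$. On $[0,4^{-k}]$, the polynomial $C_k$ is positive, decreasing, and convex. Hence $|C_k|\le5/6$ on $[4^{-k-1},1]$, and this also holds for $k=0$. Since $(5/6)^8<1/4$, stage $j$ contributes a factor of modulus at most $4^{-(K-j+1)}$ on $[4^{-j-1},1]$. In particular, the reference run ends with norm at most $1/16$.

Let $r=V(B)g$ be a reference residual during stage $k$. If $4^{-j-1}<\lambda\le4^{-j}$ with $j<k$, the bound for stage $j$ and Lemma~\ref{lem:order} give $\lambda|V(\lambda)|\le4^{-K-1}\le\mu/4$. This covers all $\lambda\in(4^{-k},1]$. Let $h\le4^k\le\kappa$ be the next weight. The function $h\lambda(2-h\lambda)$ is at least $h\mu$ for $\mu\le\lambda\le4^{-k}$, and at least $h\mu-h^2\lambda^2$ for all $\lambda\ge\mu$. Thus
\[
  \norm r^2-\norm{r-hBr}^2\ge h\mu\norm r^2-h^2\mu^2/16\ge h\mu\bigl(\norm r^2-1/16\bigr).
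\]
For $1/2\le\norm r\le1$, the norm drops by at least $\Delta=3\mu/32$. This is hypothesis (i) of Lemma~\ref{lem:epoch}.

\emph{Errors.} While all trials are accepted, each error from (E1) is multiplied by a product of consecutive factors $I-h_iB$. By Lemma~\ref{lem:order}, this product has norm at most $2\cdot4^{K-1}\le2\kappa$. Markov's inequality on $[0,1]$ shows that the weights of $C_k$ sum to $|C_k'(0)|\le2\cdot4^k$. So $\sum_i(1+h_i)=O(\kappa)$ over the epoch, and (ii) holds with $\eta=O(\kappa^2\delta)$.

For $\delta\le c\kappa^{-3}$ with $c$ small, Lemma~\ref{lem:epoch} shows that an epoch multiplies the residual norm by at most $7/8$. Then $\lceil\Lambda/\ln(8/7)\rceil$ epochs suffice.
\end{proof}

For part (b), let $H=\{z:\re z\ge0,\ |z|\le1\}$. A \emph{block} $(t,h)$ is a root attempt of weight $1/2$ whose child is an adapter with $t/h$ attempts $(h,\Base)$. In the reference run it multiplies the residual by $F_{t,h}(B)$, where $F_{t,h}(z)=\frac12\bigl(1+(1-hz)^{t/h}\bigr)$.

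\begin{lemma}[One block]\label{lem:block}
Let $t\ge1$, $0<ht\le2^{-7}$, $t/h\in\mathbb N$, and $z\in H$. Then $|F_{t,h}(z)|$ and $|1-hz|^j$, $0\le j\le t/h$, are at most $e^{|z|^2/256}$. If also $t|z|\le1$, then
\[
  |F_{t,h}(z)|\le\exp\bigl(-t\re z/5-t^2|z|^2/64\bigr).
\]
\end{lemma}
\begin{proof}
The first claim follows from $|1-hz|^2\le1+h^2|z|^2$. For the second, put $w=tz$, $a=\re w\in[0,1]$, and $f=(1+e^{-w})/2$. We have $|1-e^{-w}-w|\le|w|^2/2$, so $|1-e^{-w}|\ge|w|/2$. By the parallelogram law and the convexity of $e^{-2a}$,
\[
  |f|^2=\tfrac12(1+e^{-2a})-\tfrac14|1-e^{-w}|^2\le1-2a/5-|w|^2/16 .
\]
Hence $|f|\le1-a/5-|w|^2/32$. Finally, $(1-hz)^{t/h}=e^{-w+\nu}$ with $|\nu|\le ht|z|^2\le|w|^2/128$. So $|F_{t,h}(z)-f|\le|\nu|$, and $|F_{t,h}(z)|\le1-a/5-|w|^2/64$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}(b)]
The Crouzeix--Palencia theorem~\cite{cp} bounds the norm of a polynomial in a matrix by $1+\sqrt2$ times its maximum on the numerical range. For $B\in\Ak$ this gives
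\begin{equation}\label{eq:cp}
  \norm{V(B)}\le(1+\sqrt2)\norm V_{\OA}\le(1+\sqrt2)\norm V_H .
\end{equation}

\emph{The schedule.} An epoch has stages $k=0,\dots,K$, with parameters
\[
  h_k=2^{-7}4^{k-K},\qquad t_k=2^{\lfloor\min\{k,K-k\}/3\rfloor},\qquad m_k=64\cdot4^k/t_k^2 .
\]
Stage $k$ consists of $m_k$ rounds. A round is the block $(1,h_k)$ followed by the block $(t_k,h_k)$. All counts are integers, $h_kt_k\le2^{-7}$, and $t_k^3\le2^k$. Since $\sum_k1/t_k\le12$, the size of the epoch is
\[
  \sum_km_k\frac{1+t_k}{h_k}\le2^{14}\,4^K\sum_k\frac1{t_k}=O(\kappa).
\]

\emph{The reference run.} By Lemma~\ref{lem:block}, the polynomial $\Phi_k=F_{1,h_k}F_{t_k,h_k}$ of a round satisfies
\[
  |\Phi_k(z)|\le e^{-\re z/5-|z|^2/128}\ \text{ on }H,\qquad
  |\Phi_k(z)|\le e^{-t_k^2|z|^2/64}\ \text{ if also }t_k|z|\le1 .
\]
We claim that $|z||\Phi_k(z)|^{m_k}\le2^{-k}$ on $H$. If $t_k|z|\le1$, the left side is at most $|z|e^{-4^k|z|^2}\le2^{-k}$. Otherwise $e^{-x}\le1/(ex)$ bounds it by
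\[
  \frac{128}{e\,m_k|z|}\le\frac{2t_k^3}{e\,4^k}\le2^{-k}.
\]
Stage $K$ has $m_K\ge64\kappa$ rounds. By \eqref{eq:cp}, the reference run thus ends with norm at most $(1+\sqrt2)e^{-64/5}<1/2$.

Let $r=V(B)g$ be an inner or outer reference residual during stage $k$. On $H$, complete rounds have modulus at most $1$, and an incomplete round has modulus at most $e^{1/256}$. The claim for stage $k-1$ gives $\norm{zV}_H\le2^{1-k}e^{1/256}$, and this also holds for $k=0$. By \eqref{eq:cp}, $\norm{Br}\le5\cdot2^{-k}$. For $\norm r\ge1/2$ it follows that
\[
  \norm r^2-\norm{r-h_kBr}^2\ge2h_k\mu\norm r^2-25h_k^24^{-k}
  \ge h_k\mu\Bigl(\frac12-\frac{25}{128}\Bigr)\ge\frac{h_k\mu}4 .
\]
Up to the first trial of norm below $1/2$, each inner trial therefore lowers the norm by at least $h_k\mu/8$. Each root trial is the average of the first and last inner residuals, so it lowers the root's norm by at least half as much. Since $h_k\ge2^{-9}\mu$, hypothesis (i) of Lemma~\ref{lem:epoch} holds with $\Delta=2^{-13}\mu^2$.

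\emph{Errors.} While all trials are accepted, an error from (E1) passes through at most part of an inner loop, a run of consecutive blocks, and part of another inner loop. Each of these three factors has modulus at most $e^{1/256}$ on $H$. By \eqref{eq:cp}, the error is amplified by at most $3$. There are $O(\kappa)$ errors of norm at most $2\delta$, so (ii) holds with $\eta=O(\kappa\delta)$.

For $\delta\le c\kappa^{-3}$ with $c$ small, Lemma~\ref{lem:epoch} again gives the factor $7/8$ per epoch, and $\lceil\Lambda/\ln(8/7)\rceil$ epochs suffice.
\end{proof}

\end{document}
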